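\documentclass[aps,prl,twocolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Linear-Size Restricted Boltzmann Machines for Non-Pauli Stabilizer States\\ and an Exponential Barrier for String-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted Boltzmann machines (RBMs) give exact descriptions of many topologically ordered states. For Pauli stabilizer states on $n$ qubits a linear number of hidden neurons is known to suffice, while the known construction for XS-stabilizer states uses $O(n^3)$. We prove the following. (1) Every XS-stabilizer state is an exact RBM state with at most $4n$ hidden neurons. (2) The same holds with $O(n)$ hidden neurons for the larger class of XP-stabilizer states of any fixed precision. If infinite weights are admitted, $2n$ hidden neurons suffice at every precision. Linear growth is optimal. (3) The ground state of the double Fibonacci model, and of every string-net model with a non-invertible string type, needs $2^{\Omega(n)}$ hidden neurons to be represented exactly in the string basis. The first two results follow from a new normal form: on its support, every XP-stabilizer state has only two-body phases. The third is unconditional and answers, for exact representations, a question of Lu, Gao and Duan.
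\end{abstract}

\maketitle

\emph{Introduction.}---Neural networks are now a standard variational ansatz for quantum many-body wave functions, beginning with the restricted Boltzmann machine (RBM) \cite{CT}. The cost of an RBM calculation is set by the number of hidden neurons. It therefore matters both which states an RBM can describe and how many hidden neurons they take.

Topologically ordered states have been the main testing ground. Exact RBMs were first found for graph states and the toric code \cite{Deng,GD}, and then for all Pauli stabilizer states \cite{LGD,Zhang}. Lu, Gao and Duan \cite{LGD} extended this to the XS-stabilizer states of Ni, Buerschaper and Van den Nest \cite{XS}. These include ground states of the double semion model and of some twisted quantum doubles with non-abelian anyons. The phase of such a state is a cubic polynomial, and Ref.~\cite{LGD} realizes it monomial by monomial, which takes $O(n^3)$ hidden neurons. The more general XP-stabilizer states of precision $N$ \cite{XP} have phase polynomials of degree $O(\log N)$, so the same method gives $n^{O(\log N)}$. Pei and Clark \cite{PC} reduced the count for Pauli stabilizer states and for two-body Jastrow states to $n-1$, allowing infinite weights. We know of no linear bound for XS- or XP-stabilizer states.

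In the other direction, Ref.~\cite{LGD} asked whether RBMs can capture further string-net models \cite{LW}, in particular the double Fibonacci model. The Schmidt rank cannot force more than a linear number of hidden neurons. The stronger limitations that we know of assume a conjecture from complexity theory \cite{GD}, or restrict the weights \cite{Martens} or the connectivity \cite{Chen,Paul}.

In this paper we show that a linear number of hidden neurons suffices for XS-stabilizer states and for XP-stabilizer states of every fixed precision. The high degree of their phases turns out to come from eliminating the qubits that are fixed by parity constraints. When all physical qubits are kept, the phase can always be made quadratic. We then prove an exponential lower bound for the double Fibonacci model. More generally, we decide which string-net models with commutative fusion rules have efficient exact RBMs.

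\emph{RBM state.}---An RBM with visible bits $v=(v_1,\dots,v_n)\in\{0,1\}^n$ and $m$ hidden neurons has the amplitude
\begin{equation}
\Psi(v)=e^{\sum_i\alpha_iv_i}\prod_{j=1}^m\Big(1+e^{\beta_j+\sum_iW_{ij}v_i}\Big),
\label{eq:rbm}
\end{equation}
with finite complex parameters. It represents a state exactly if the two wave functions agree up to a nonzero constant. This is the setting of Ref.~\cite{LGD}.

References \cite{Clark,PC} allow each connection to be an arbitrary complex $2\times2$ matrix $K_{ij}$. We call
\begin{equation}
\Psi(v)=\prod_iA_i(v_i)\prod_{j=1}^m\ \sum_{h=0,1}\prod_iK_{ij}(v_i,h)
\label{eq:ext}
\end{equation}
an \emph{extended} RBM. It contains Eq.~\eqref{eq:rbm}, and zero entries of $A_i$ or $K_{ij}$ correspond to infinite weights. Our lower bounds hold for extended RBMs.

\emph{RBM representation of XS/XP-stabilizer states.}---Fix an even integer $N$, the precision, and put $\omega=e^{\ii\pi/N}$ and $P=\mathrm{diag}(1,\omega^2)$. An odd precision is covered by doubling it. An XP operator is a product $\omega^t\bigotimes_jX^{a_j}P^{b_j}$ with $t\in\Z$, $a\in\{0,1\}^n$ and $b\in\Z^n$. It acts as
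\begin{equation}
|v\rangle\mapsto\omega^{t+2b\cdot v}|v\oplus a\rangle .
\label{eq:action}
\end{equation}
Here $\oplus$ is bitwise addition modulo 2. All other arithmetic on bits is over the integers. Pauli operators are the case $N=2$, and XS operators are the case $N=4$.

We call $\Psi$ an \emph{XP-stabilizer state} if its support is a coset $v^0\oplus C$ of a binary linear code $C$, and every $a\in C$ is the $X$ part of an XP operator that fixes $\Psi$. This includes every state that is uniquely fixed by a group of XP operators. Indeed, the restriction of such a state to an orbit of basis strings is again fixed, so the support is a single orbit. It also includes the standard codewords that form a basis of any XS or XP code \cite{XS,XP}. We write $k=\dim C$.

\begin{theorem}\label{thm:main}
Let $\Psi$ be an $n$-qubit XP-stabilizer state of precision $N$.

(a) If $\Psi$ is a Pauli or XS-stabilizer state, it is represented exactly by an RBM with $m\le n+3k\le4n$, and by an extended RBM with $m\le n$.

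(b) For every $N$, it is represented exactly by an RBM with
\[
m\le\min\{(2N^2+1)n,\ n(n+1)/2\},
\]
and by an extended RBM with $m\le2n$.

(c) For every $N$ and $n$, some such state needs $m\ge\lfloor n/2\rfloor$, even in an extended RBM.
\end{theorem}

The proof rests on the following closed form. For Pauli stabilizer states, quadratic phases are a classical result \cite{DD}.

\begin{theorem}\label{thm:form}
For every XP-stabilizer state of precision $N$ there is an integer polynomial $Q(v_1,\dots,v_n)$ of degree at most two such that, on the support,
\begin{equation}
\Psi(v)\propto e^{2\pi\ii Q(v)/D},\qquad D=2N^2 .
\label{eq:xpform}
\end{equation}
For an XS-stabilizer state there are a set $I$ of $k$ qubits and integer linear forms $\ell_0$ and $\ell_i$ $(i\in I)$ such that, on the support,
\begin{equation}
\Psi(v)\propto e^{\ii\pi\ell_0(v)/4}\prod_{i\in I}\ii^{\,v_i\ell_i(v)} .
\label{eq:xsform}
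\end{equation}
Given $v^0$ and stabilizing operators whose $X$ parts form a basis of $C$, the coefficients can be computed in time $\mathrm{poly}(n,\log N)$.
\end{theorem}

As an example, take the six-qubit XS-stabilizer state of Ref.~\cite{XS},
\[
\sum_x(-1)^{x_1x_2x_3}|x_1,x_2,x_3,x_1\oplus x_2,x_2\oplus x_3,x_3\oplus x_1\rangle .
\]
On its support $v_1+v_2-v_4=2x_1x_2$, so the cubic sign equals the two-body phase $\ii^{\,v_3(v_1+v_2-v_4)}$. In general the required parities are not stored in single qubits, and the monomials cannot be converted one at a time.

We prove Eq.~\eqref{eq:xsform} here. Equation~\eqref{eq:xpform} and the algorithm are derived in Appendix~A. Flipping a qubit preserves the XP group, both kinds of RBM and both closed forms, so we may assume $v^0=0$. By Eq.~\eqref{eq:action}, $\Psi(v)=\Psi(0)e^{2\pi\ii\varphi(v)}$ on $C$, with $\varphi(v)\in\frac1{2N}\Z$ and $\varphi(0)=0$. Moreover, each $a\in C$ has an integer vector $b(a)$ with
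\begin{equation}
\varphi(v\oplus a)-\varphi(v)\equiv\varphi(a)+\frac{b(a)\cdot v}{N}\qquad(v\in C).
\label{eq:der}
\end{equation}
Congruences are modulo 1 unless stated otherwise.

Let $N=4$. Choose a set $I$ of $k$ qubits whose values $x=(v_i)_{i\in I}$ parametrize $C$. Let $a^i$ be the codeword whose $x$ is the $i$th unit vector. There is a unique expansion $\varphi\equiv\sum_{S\subseteq I}\varphi_Sx^S$, with $x^S=\prod_{i\in S}x_i$ and $\varphi_S\in\mathbb R/\Z$. For each $i\in I$,
\begin{equation}
\sum_{S\ni i}\varphi_Sx^S\equiv-x_i\Big[\varphi(a^i)+\frac{b(a^i)\cdot v}{4}\Big].
\label{eq:row}
\end{equation}
Both sides vanish when $x_i=0$, and both equal $\varphi(v)-\varphi(v\oplus a^i)$ when $x_i=1$.

Each $v_j$ is the parity of the $x_i$ in some set $T_j\subseteq I$, so
\[
v_j=\sum_{\emptyset\ne T\subseteq T_j}(-2)^{|T|-1}x^T .
\]
Comparing coefficients in Eq.~\eqref{eq:row} gives $\varphi_S\equiv0$ for $|S|\ge4$, $2\varphi_S\equiv0$ for $|S|=3$, and $4\varphi_S\equiv0$ for $|S|=2$.

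Now sum Eq.~\eqref{eq:row} over $i$. As in Euler's identity for homogeneous polynomials, the left side becomes $\sum_S|S|\varphi_Sx^S$. The cubic terms are unchanged, since $3\varphi_S\equiv\varphi_S$ for them. Hence
\begin{equation}
\varphi(v)\equiv-\sum_{i\in I}v_i\Big[\varphi(a^i)+\frac{b(a^i)\cdot v}{4}\Big]-\sum_{\{i,j\}\subseteq I}\varphi_{\{i,j\}}v_iv_j ,
\label{eq:explicit}
\end{equation}
where the last sum is over two-element subsets. This has the form of Eq.~\eqref{eq:xsform}.

We now deduce Theorem~\ref{thm:main}. The support is cut out by $n-k$ parity checks. Each check $c$ costs one hidden neuron $1+e^{\ii\pi c\cdot v}$, as in Ref.~\cite{LGD}. Linear phases go into the visible biases. The rest is a product of \emph{rows}
\[
z(v)^{v_i},\qquad z(v)=e^{2\pi\ii\ell(v)/d},
\]
with $\ell$ an integer linear form. Equation~\eqref{eq:xsform} has $k$ rows with $d=4$. Equation~\eqref{eq:xpform} has at most $n-1$ rows with $d=D$, obtained by grouping the terms $v_iv_j$ by their smaller index.

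A row can be realized with $d$ hidden neurons and finite weights, however many qubits $\ell$ involves. The polynomials
\[
R_0(z)=1+z^d,\qquad R_1(z)=1+2z-z^d
\]
have degree $d$ and constant term 1. So $R_x(z)=\prod_{s=1}^d(1+c_{s,x}z)$ with all $c_{s,x}\ne0$. Because $z(v)^d=1$,
\begin{equation}
\prod_{s=1}^d\Big[1+c_{s,0}\Big(\frac{c_{s,1}}{c_{s,0}}\Big)^{v_i}z(v)\Big]=R_{v_i}(z(v))=2z(v)^{v_i}.
\label{eq:gadget}
\end{equation}
Each bracket is a hidden neuron of Eq.~\eqref{eq:rbm}. This gives the bounds $n+3k$ and $(2N^2+1)n$.

One can instead spend a hidden neuron on each pair of qubits, as is usual for Jastrow factors \cite{GD,Clark}. For $0<\theta<2\pi$,
\[
e^{\ii\theta v_iv_j}\propto e^{\ii\theta(v_i+v_j)/2}\big[1+\ii\tan(\theta/4)(-1)^{v_i+v_j}\big].
\]
This gives the bound $\binom n2+n$.

In an extended RBM a row is the single hidden neuron $(1-v_i)+v_iz(v)$, which is the device of Pei and Clark \cite{PC}. This gives the bounds $n$ and $2n$.

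Finally, Eq.~\eqref{eq:ext} is a sum of $2^m$ product states. A state of $\lfloor n/2\rfloor$ Bell pairs, with a spare qubit in $|0\rangle$ if $n$ is odd, is an XP-stabilizer state for every $N$. Its Schmidt rank across a cut that splits every pair is $2^{\lfloor n/2\rfloor}$. This proves (c) and completes the proof of Theorem~\ref{thm:main}.

The infinite weights can be softened as in Ref.~\cite{PC}, using
\[
\eta^{v_i}\big(1+\eta^{1-2v_i}z\big)=z^{v_i}\big(1+\eta z^{1-2v_i}\big).
\]
Take $\eta=\epsilon/(2n)$ with $0<\epsilon\le1$. We obtain an ordinary RBM with at most $2n$ hidden neurons and weights $O(\log(2n/\epsilon))$, whatever the precision $N$. It has the exact support, and relative error at most $\epsilon$ in every amplitude.

\emph{Intrinsic topological order.}---The double semion model and the twisted quantum doubles with gauge group $\Z_2\times\dots\times\Z_2$ are XS codes \cite{XS}. By Theorem~\ref{thm:main}, their ground spaces have bases of RBM states with at most four hidden neurons per qubit. We next ask how far linear size extends among string-net models \cite{LW,LLB}.

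Such a model is specified by a unitary fusion category, whose simple objects are the string types. A type $\sigma$ is \emph{invertible} if $\sigma\otimes\bar\sigma=1$, or equivalently if its quantum dimension is 1. We take a rhombic patch of $L\times L$ plaquettes of the honeycomb lattice, with no strings leaving the patch. Let $\Phi$ be the ground state. Its amplitude vanishes on labelings that violate the fusion rules. On the others it is a nonzero normalization factor times the value of the labeling as a planar diagram \cite{LW,LLB}.

Each edge label, and each vertex label if there are fusion multiplicities, is stored in its own block of boundedly many visible bits. Thus $n=\Theta(L^2)$. One choice is the unary representation of Ref.~\cite{LGD}, with one bit per edge and string type.

\begin{theorem}\label{thm:net}
(a) Suppose that some string type is not invertible. Let $L\ge11$ and $r=\lfloor\frac{L+1}6\rfloor\lfloor\frac{L-3}2\rfloor$. For any encoding of the labels, an extended RBM that vanishes on exactly the same labelings as $\Phi$ has
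\[
m\ \ge\ \frac{3^r-2^{r+1}}{8^{r/2}}\ =\ 2^{\Omega(n)} .
\]

(b) Suppose that the string types form an abelian group under fusion, with an arbitrary twist. Then $\Phi$ has an exact RBM in the unary representation with $m=O(n)$.
\end{theorem}

When the fusion rules are commutative, exactly one of the two cases applies. Case (a) contains the double Fibonacci and double Ising models. For the double Fibonacci model with one qubit per edge, $n=3L^2+4L-1$ and the bound reads $m\ge(9/8)^{(1-o(1))n/72}$. Case (b) contains the twisted quantum doubles \cite{HWW} of all finite abelian groups.

The reason for (a) is that $\Phi$ has zeros which the fusion rules do not detect. A nontrivial string that joins two otherwise separate loops has amplitude zero, while a chord of a single loop need not. We construct labelings indexed by two sets $x,y\subseteq\{1,\dots,r\}$, in which the two loops merge exactly when $x$ and $y$ intersect. An RBM vanishes only where one of its factors does, and each factor can account for only an exponentially small fraction of the disjoint pairs. Appendices~B and~C prove (a) and (b).

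\emph{Discussions.}---For an RBM, passing from Pauli operators to XS operators, or to XP operators of any fixed precision, changes the worst-case number of hidden neurons by at most a constant factor. Theorem~\ref{thm:form} also applies outside neural networks. It shows that a long-range two-body Jastrow factor and parity projectors already describe all these states exactly, including those with non-abelian anyons. Among string-nets with commutative fusion rules, the cost is thus decided by the invertibility of the string types, and non-abelian anyons occur in both cases.

Several questions remain. We do not know whether finite weights achieve an exact linear bound that is uniform in $N$. Theorem~\ref{thm:net} does not treat string types that form a non-abelian group. Its lower bound concerns the string basis and uses exact zeros. It excludes approximations with relative error below one in every amplitude, but it does not exclude approximations in fidelity.

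\onecolumngrid

\section*{Appendix A: Derivation of the two-body form of XP-stabilizer states}

We keep the assumption $v^0=0$ and fix a real-valued $\varphi:C\to\frac1{2N}\Z$ with $\varphi(0)=0$ that satisfies Eq.~\eqref{eq:der}. Since $N$ is even, $D=2N^2$ is divisible by 4. We first express the second difference of $\varphi$ by a symmetric bilinear form.

\begin{lemma}\label{lem:J}
There is a symmetric integer $n\times n$ matrix $J$ such that
\begin{equation}
\kappa(u,v):=\varphi(u\oplus v)-\varphi(u)-\varphi(v)-\frac{u^TJv}{N^2}
\label{eq:kappa}
\end{equation}
is an integer for all $u,v\in C$.
\end{lemma}

\emph{Proof.} Put $F(u,v)=\varphi(u\oplus v)-\varphi(u)-\varphi(v)$ modulo 1. This is symmetric, and $F(u,v)\equiv b(v)\cdot u/N$ by Eq.~\eqref{eq:der}. Let $\Gamma\subseteq\Z^n$ be the lattice generated by the codewords, regarded as integer vectors. For $\gamma=\sum_uc_uu$ and $\gamma'=\sum_vc'_vv$ in $\Gamma$, define
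\begin{equation}
F(\gamma,\gamma')=\sum_{u,v}c_uc'_vF(u,v)\equiv\frac1N\Big(\sum_vc'_v\,b(v)\Big)\cdot\gamma .
\label{eq:Fext}
\end{equation}
The right side depends on the $c_u$ only through $\gamma$. By symmetry, the sum depends on the $c'_v$ only through $\gamma'$. So $F$ extends to a symmetric biadditive map $\Gamma\times\Gamma\to\mathbb R/\Z$.

By the Smith normal form, there are a basis $e_1,\dots,e_n$ of $\Z^n$ and positive integers $d_1\mid d_2\mid\dots\mid d_\rho$ such that $d_1e_1,\dots,d_\rho e_\rho$ is a basis of $\Gamma$. Let $s\le t\le\rho$. Equation~\eqref{eq:Fext} gives $F(d_te_t,d_se_s)\equiv d_tc_{st}/N$ for some integer $c_{st}$. We want an integer $J'_{st}$ with
\[
d_sd_tJ'_{st}\equiv Nd_tc_{st}\pmod{N^2}.
\]
One exists because $\gcd(d_sd_t,N^2)$ divides $\gcd(d_t^2,N^2)=\gcd(d_t,N)^2$, which divides $Nd_t$. Set $J'_{ts}=J'_{st}$, and set the remaining entries to zero. Let $J$ be the symmetric integer matrix with $e_s^TJe_t=J'_{st}$. The biadditive maps $F(\gamma,\gamma')$ and $\gamma^TJ\gamma'/N^2$ agree modulo 1 on a basis of $\Gamma$, and hence on $C\times C$. $\square$

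\medskip
The function $\kappa$ is symmetric. Setting $u=v$ in Eq.~\eqref{eq:kappa} gives
\begin{equation}
\varphi(v)=-\frac{v^TJv}{D}-\frac{\kappa(v,v)}2 .
\label{eq:diag}
\end{equation}
Thus $\Psi$ is a two-body phase times the sign $(-1)^{\kappa(v,v)}$. It remains to show that this sign is also a two-body phase, which we do by duality.

For functions on $C$ write $\langle f,g\rangle=\sum_{v\in C}f(v)g(v)$. Call $f:C\to\Z$ \emph{balanced} if $\langle f,M\rangle\in D\Z$ for each of the monomials $M=1,\ v_i,\ v_iv_j$. Every subgroup of $(\Z/D\Z)^C$ equals its double annihilator under this pairing. We apply this to the subgroup generated by the monomials and to the integer-valued function $D\varphi$. Equation~\eqref{eq:xpform} then follows from the claim
\begin{equation}
\langle f,\varphi\rangle\in\Z\quad\text{for every balanced }f .
\label{eq:claim}
\end{equation}
We prove the claim in four steps.

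(1) \emph{The pairing lies in $\frac12\Z$.} Let $f$ be balanced. The first term of Eq.~\eqref{eq:diag} pairs with $f$ to an integer, so
\begin{equation}
\langle f,\varphi\rangle\equiv\frac12\sum_vf(v)\kappa(v,v).
\label{eq:half}
\end{equation}

(2) \emph{The divided square of a balanced function is balanced.} Define
\[
f'(w)=\frac12\sum_{u\oplus v=w}f(u)f(v).
\]
For $w\ne0$ the terms $(u,v)$ and $(v,u)$ pair up. For $w=0$ the sum $\sum_uf(u)^2$ has the parity of $\langle f,1\rangle$, which is even. So $f'$ is integer-valued.

Let $M$ be a monomial of degree at most two. Since $(u\oplus v)_i=u_i+v_i-2u_iv_i$, the function $M(u\oplus v)$ is an integer combination of products $M_1(u)M_2(v)$ of such monomials. Hence
\begin{equation}
\langle f',M\rangle\in\tfrac12D^2\,\Z\subseteq2D\,\Z .
\label{eq:moments}
\end{equation}

(3) \emph{The divided square has the same pairing with $\varphi$.} Put $\mu=\sum_vf(v)\,v$, which lies in $D\Z^n$. By Eq.~\eqref{eq:kappa},
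\[
\langle f',\varphi\rangle=\frac12\sum_{u,v}f(u)f(v)\varphi(u\oplus v)
=\frac12\sum_{u,v}f(u)f(v)\kappa(u,v)+\langle f,1\rangle\langle f,\varphi\rangle+\frac{\mu^TJ\mu}{D}.
\]
The last two terms are integers. In the first term, the pairs with $u\ne v$ contribute an integer, because $\kappa$ is symmetric and integer-valued. Also $f(v)^2$ and $f(v)$ have the same parity. With Eq.~\eqref{eq:half} we get
\[
\langle f',\varphi\rangle\equiv\frac12\sum_vf(v)\kappa(v,v)\equiv\langle f,\varphi\rangle .
\]

(4) \emph{Repeated divided squares become even.} Let $f_0=f$ and $f_{s+1}=f_s'$. Extend these functions by zero to $\{0,1\}^n$, and put $\hat f(y)=\sum_vf(v)(-1)^{y\cdot v}$ for $y\in\{0,1\}^n$. For every integer $t$ we have $(-1)^t\equiv1-2t\pmod4$. Therefore
\[
\hat f(y)\equiv\langle f,1\rangle-2\,y\cdot\mu\equiv0\pmod 4 .
\]
The convolution theorem gives $\hat f_{s+1}=\hat f_s^{\,2}/2$. So $\hat f_s=2(\hat f/2)^{2^s}$ is divisible by $2^{2^s+1}$. Choose $s\ge1$ with $2^s\ge n$. Then every value
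\[
f_s(v)=2^{-n}\sum_y\hat f_s(y)(-1)^{y\cdot v}
\]
is even. By Eq.~\eqref{eq:moments}, the integer-valued function $f_s/2$ is balanced. Step (1) gives $\langle f_s/2,\varphi\rangle\in\frac12\Z$, so $\langle f_s,\varphi\rangle\in\Z$. By step (3), $\langle f,\varphi\rangle\equiv\langle f_s,\varphi\rangle\equiv0$. This proves Eq.~\eqref{eq:claim}, and hence Eq.~\eqref{eq:xpform}.

\medskip
\emph{Computing the coefficients.} Let $a^1,\dots,a^k$ be the $X$ parts of the given operators. Multiplying at most $k$ of these operators gives $\varphi(a)$ and $b(a)$ for any $a\in C$. For XS-stabilizer states, Eq.~\eqref{eq:explicit} is then explicit, since each $\varphi_{\{i,j\}}$ is a signed sum of three values of $\varphi$.

In general, let $w(v)$ be the vector modulo $D$ whose entries are $D\varphi(v)$ and all monomials of degree at most two in $v$. By Eq.~\eqref{eq:der}, there are integer matrices $E_1,\dots,E_k$ with $w(v\oplus a^i)=E_iw(v)$ for all $v\in C$. Start with $T=\{0\}$. As long as some $w(v\oplus a^i)$ with $v\in T$ lies outside the group generated by $w(T)$, add $v\oplus a^i$ to $T$. Each addition at least doubles that group, so there are $O(n^2\log N)$ additions.

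The final group contains $w(0)$ and is invariant under all the $E_i$. It therefore contains $w(v)$ for every $v\in C$. Now solve $Q(v)\equiv D\varphi(v)\pmod D$ for $v\in T$, with the coefficients of $Q$ as unknowns. A solution exists by Eq.~\eqref{eq:xpform}. Any solution is a linear relation among the entries of $w$ that holds on $T$, so it holds on all of $C$. The membership tests and this last step are integer linear systems of polynomial size, which can be solved in polynomial time \cite{KB}. This completes the proof of Theorem~\ref{thm:form}.

\section*{Appendix B: Derivation of the lower bound for non-invertible string types}

We use three standard properties of diagrams in a unitary fusion category \cite{LW,LLB}.
\begin{enumerate}
\item[(i)] Up to a nonzero factor, the value of a closed diagram is invariant under isotopy on the sphere and is the product of the values of its connected components. A simple loop has nonzero value.
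\item[(ii)] If a nontrivial simple type $\tau$ labels a bridge, meaning an edge whose removal disconnects its component, then the value is zero. This is because $\mathrm{Hom}(1,\tau)=0$.
\item[(iii)] The theta graph, a loop with one chord, defines a nondegenerate pairing between the fusion spaces at its two vertices.
\end{enumerate}
Let $\sigma$ be non-invertible. Both $\sigma\otimes\bar\sigma$ and $\bar\sigma\otimes\sigma$ have dimension greater than 1 and contain the trivial type once. So some nontrivial type $\tau$ can be attached to the right side of an oriented $\sigma$ string. Consider a $\sigma$ loop with a $\tau$ chord on its right. By (iii), we can fix basis vectors at its two vertices for which its value is nonzero. In the double Fibonacci model, $\sigma$ and $\tau$ are both the unique nontrivial type.

\medskip
\emph{The labelings.} Give the plaquettes coordinates $(i,j)$ with $0\le i,j<L$. Two plaquettes are adjacent when their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Let $h$ range over $0\le h<\lfloor(L+1)/6\rfloor$, and define two interlocking combs of plaquettes:
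\[
\mathcal A=\{i=0\}\cup\bigcup_h\{(i,6h):0\le i\le L-3\},\qquad
\mathcal B=\{i=L-1\}\cup\bigcup_h\{(i,6h+4):2\le i\le L-1\}.
\]
Each comb is connected, and no plaquette of one is adjacent to a plaquette of the other.

For each $h$ and each even $i$ with $2\le i\le L-3$, call the plaquettes $(i,6h+1)$, $(i,6h+2)$, $(i,6h+3)$ a \emph{switch}. There are $r$ switches, and plaquettes in different switches are not adjacent. Within a switch, only the first plaquette is adjacent to $\mathcal A$ and only the third is adjacent to $\mathcal B$. The first and third are not adjacent to each other.

Given two sets $x,y$ of switches, shade the following plaquettes: both combs, the middle plaquette of every switch, the first plaquette of each switch in $x$, and the third plaquette of each switch in $y$. The exterior of the patch is unshaded. The combs lie in the same shaded component exactly when $x\cap y\neq\emptyset$.

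The boundary of the shaded region is a union of disjoint simple loops, because the lattice is trivalent. Label these loops $\sigma$, oriented with the shaded side on the left. Let $e$ be the edge between the plaquettes $(2,5)$ and $(3,5)$, which are never shaded. One end of $e$ is a corner of $(2,6)\in\mathcal A$, and the other is a corner of $(3,4)\in\mathcal B$. So both ends lie on loops. Label $e$ by $\tau$, and give its ends the basis vectors fixed above. Give all other edges the trivial label. The fusion spaces at all other vertices are one-dimensional. Denote the amplitude of this labeling by $\Phi(x,y)$.

\begin{lemma}\label{lem:zero}
$\Phi(x,y)=0$ if and only if $x\cap y=\emptyset$.
\end{lemma}

\emph{Proof.} The shaded plaquettes along one loop belong to one shaded component. So if $x\cap y=\emptyset$, the ends of $e$ lie on different loops. Then $e$ is a bridge, and $\Phi(x,y)=0$ by (ii).

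Suppose that $x\cap y\ne\emptyset$, and let $\gamma$ be the loop through the end of $e$ at $\mathcal A$. By the Jordan curve theorem, $\gamma$ divides the plane into a left and a right region. The shaded component containing both combs lies in the closure of the left region. The edge $e$ lies in the closure of the right region. The other end of $e$ belongs to both closures, so it lies on $\gamma$. The diagram therefore consists of the theta graph fixed above and some disjoint loops. Its value is nonzero by (i). $\square$

\medskip
\emph{The zeros of one hidden neuron.} The next lemma is a standard kind of count from communication complexity, where zero sets of this shape are called blocky matrices \cite{PSS,GHR}. The comparison of $3^r$ disjoint pairs with rectangles of size $2^r$ is also familiar, for instance from Ref.~\cite{KW}. We include the proof.

\begin{lemma}\label{lem:cover}
Let $x,y$ range over the nonempty subsets of $\{1,\dots,r\}$, and let $g(x,y)=p_0(x)q_0(y)+p_1(x)q_1(y)$ with complex-valued $p_0,p_1,q_0,q_1$. If $g(x,y)\ne0$ whenever $x\cap y\ne\emptyset$, then $g$ has at most $8^{r/2}$ zeros.
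\end{lemma}

\emph{Proof.} The vectors $p(x)=(p_0(x),p_1(x))$ and $q(y)=(q_0(y),q_1(y))$ are nonzero, because $g(x,x)\ne0$ and $g(y,y)\ne0$. For a one-dimensional subspace $\lambda\subset\mathbb C^2$, let $X_\lambda$ be the set of $x$ with $p(x)\in\lambda$. Let $Y_\lambda$ be the set of $y$ for which $q(y)$ annihilates $\lambda$. Every $x$ lies in exactly one $X_\lambda$, and every $y$ lies in exactly one $Y_\lambda$. The zero set of $g$ is $\bigcup_\lambda X_\lambda\times Y_\lambda$.

By hypothesis, the union of the members of $X_\lambda$ is disjoint from the union of the members of $Y_\lambda$. Hence $|X_\lambda||Y_\lambda|\le2^r$. The Cauchy--Schwarz inequality gives
\[
\sum_\lambda|X_\lambda||Y_\lambda|\le2^{r/2}\sum_\lambda\sqrt{|X_\lambda||Y_\lambda|}\le2^{r/2}\Big(\sum_\lambda|X_\lambda|\Big)^{1/2}\Big(\sum_\lambda|Y_\lambda|\Big)^{1/2}\le2^{3r/2}.\qquad\square
\]

\medskip
Now take an extended RBM that vanishes on the same labelings as $\Phi$. Restrict it to the labelings above with $x$ and $y$ nonempty. The label of an edge other than $e$ is determined by the shading of its two plaquettes, and all remaining labels are fixed. No plaquette controlled by $x$ is adjacent to one controlled by $y$. So each visible bit is a function of $x$ alone or of $y$ alone.

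The prefactor $\prod_iA_i(v_i)$ in Eq.~\eqref{eq:ext} is thus a function of $x$ times a function of $y$. It is nonzero whenever $x=y$, by Lemma~\ref{lem:zero}, and so it never vanishes. Each hidden neuron contributes a factor of the form in Lemma~\ref{lem:cover}. By Lemma~\ref{lem:zero}, no factor vanishes on an intersecting pair, and every disjoint pair is a zero of some factor. There are $3^r-2^{r+1}+1$ disjoint pairs of nonempty sets. Therefore $m\,8^{r/2}\ge3^r-2^{r+1}$, which is Theorem~\ref{thm:net}(a).

\section*{Appendix C: Derivation of the RBM for abelian groups of string types}

Let the string types form a finite abelian group $G$. The labelings that obey the fusion rules correspond one-to-one to assignments of a height $g_p\in G$ to each plaquette $p$, with height 0 outside the patch. The label of an edge is the difference of the heights on its two sides.

The ground state is $\Phi\propto\prod_p\big(\sum_{g\in G}B_p^g\big)|\text{vacuum}\rangle$. The plaquette operator $B_p^g$ adds $g$ to $g_p$ and multiplies by one nonzero factor for each corner of $p$. That factor depends only on $g$ and on the labels of the edges at the corner \cite{LW,LLB}. Apply the plaquette operators in a fixed order. Each height assignment arises from exactly one term. At every stage, the labels at a vertex $u$ are determined by the triple $\mathbf g_u\in G^3$ of final heights around $u$. Hence, on labelings that obey the fusion rules,
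\[
\Phi\propto\prod_u\vartheta_u(\mathbf g_u)
\]
for some nowhere vanishing functions $\vartheta_u$ on $G^3$.

We first impose the support. In the unary representation, the edges at $u$ carry a string $v_{[u]}$ of at most $3|G|$ bits. For each pattern $w$ of these bits that does not encode labels obeying the fusion rule at $u$, add the hidden neuron
\[
1+\exp\big[\ii\pi+(\ln2)\,\mathrm{dist}(v_{[u]},w)\big]=1-2^{\mathrm{dist}(v_{[u]},w)} .
\]
The Hamming distance to $w$ is an affine function of the bits, and this factor vanishes only at $v_{[u]}=w$. The product of these neurons over all $u$ has the support of $\Phi$. On that support, the neurons at $u$ contribute a nowhere vanishing function of $\mathbf g_u$. Let $\vartheta'_u$ be $\vartheta_u$ divided by this function.

It remains to realize $\vartheta'_u$ on the support. Choose a logarithm of each of its values and expand in the characters $\chi$ of $G^3$. This gives
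\[
\vartheta'_u(\mathbf g_u)=\prod_\chi\exp[c_\chi\chi(\mathbf g_u)]
\]
for some complex numbers $c_\chi$. Each height is a signed sum of the edge labels crossed by a fixed path to the exterior. So $z=\chi(\mathbf g_u)$ is a product of functions of single edge labels. In the unary representation, such a product is the exponential of a linear form in the visible bits.

We have $z^{|G|}=1$, so $e^{c_\chi z}$ agrees with a polynomial in $z$ of degree less than $|G|$. Add a generic multiple of $z^{|G|}-1$, so that the polynomial has degree $|G|$ and a nonzero constant term. It is then a constant times $\prod_{s=1}^{|G|}(1+c_sz)$ with all $c_s\ne0$, which is a product of $|G|$ hidden neurons.

In total we use at most $2^{3|G|}+|G|^4$ hidden neurons per vertex. This proves Theorem~\ref{thm:net}(b).

\end{document}
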